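# How quantile estimates can be combined optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a conditional quantile function can be recovered from $n$ observations when one of $M$ given candidates is close to it. The candidates may, for example, be SVMs trained with different hyper-parameters. One explicit formula gives the minimax risk for all increasing measures of estimation and approximation error, and for all assumptions that bound the conditional mass near the quantile from below, pointwise or on average. A single polynomial-time method without tuning parameters attains all these risks simultaneously, up to constants if $M\ge n$ and up to a logarithm otherwise. Up to logarithms, the formula extends to convex function classes. In contrast, validation with the pinball loss misses the optimal rates by polynomial factors.

## 1 Introduction

Let $\tau\in(0,1)$, and let $\mathrm P$ be a distribution on $X\times\mathbb R$ whose conditional distributions $\mathrm P(\cdot|x)$ have unique $\tau$-quantiles $f^*(x)\in[-1,1]$. The function $f^*$ minimizes the risk of the pinball loss $L_\tau(y,t):=(y-t)(\tau-\mathbf 1_{\{y<t\}})$. We write
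$$\mathcal E(f):=\mathbb E_{\mathrm P}\big(L_\tau(y,f(x))-L_\tau(y,f^*(x))\big)$$
for the excess risk. Quantile regression typically produces a set $F$ of $M$ candidates, such as clipped SVMs for several kernels and regularization parameters. The final estimate $f_D$ is then built from fresh i.i.d. observations $D=((x_1,y_1),\dots,(x_n,y_n))$, usually by taking the candidate with the smallest empirical pinball risk.

Steinwart and Christmann [13] justified this practice by an inequality
$$\|f-f^*\|_{L_r(\mathrm P_X)}\le c_{\mathrm P}\sqrt{\mathcal E(f)},\qquad r=\frac p{p+1},\tag{1}$$
which holds if $\mathrm P$ has a quantile of $p$-average type. Their later variance bound [15] and the oracle inequality for hold-out selection [14, Theorem 7.2] turn (1) into
$$\|f_D-f^*\|_{L_r(\mathrm P_X)}\lesssim\eta^{1/2}+\Big(\frac{\log M}n\Big)^{\frac{p+1}{2p+4}},\qquad \eta:=\min_{f\in F}\|f-f^*\|_{L_s(\mathrm P_X)},\quad s\ge1.\tag{2}$$
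The pinball risk is only a surrogate for the distance to $f^*$. This leaves open whether the detour through (1) loses anything, and which guarantees on the distance are possible at all.

We answer both questions. The exponents in (2) cannot be improved for pinball validation. However, a different use of the same data gives
$$\|f_D-f^*\|_{L_r(\mathrm P_X)}\lesssim\eta^{\frac s{s+1}}+\Big(\frac{\log (Mn)}n\Big)^{1/2},\tag{3}$$
and no method improves these exponents. Inequality (3) is one instance of our main result. That result determines the minimax risk for general error measures and noise conditions, and shows that one method is optimal for all of them at once.

Earlier work on combining quantile estimates [3, 4, 12, 16] is based on the pinball risk or related scores. Distance guarantees are known for aggregating densities and signals in white noise [18, 7]. They use unbiased estimates of linear functionals of the target, which are not available for quantiles.

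Our method is an instance of defensive forecasting [17]; see [8, 11] for related forecasters of quantiles. Its multiplicative update is that of the second-order algorithm in [5], and the adaptation of such algorithms to variance bounds is studied in [9]. One of our two lower bounds is the usual hypercube construction for classification under margin conditions, see e.g. [10]. What is new is the choice of bets, which depend nonlinearly on the distance between candidate and forecast, and the proof that these bets exhaust what any method can achieve.

## 2 Main results

Throughout, $X$ is an infinite measurable space with measurable singletons, $n\ge3$, $M\ge2$, and $\tau_0:=\min\{\tau,1-\tau\}$. Candidates are measurable functions $X\to[-1,1]$. Every distribution $\mathrm Q$ on $\mathbb R$ that we consider has a unique $\tau$-quantile $t^*\in[-1,1]$. We assume neither moments nor densities. The letter $C$ denotes universal constants unless stated otherwise.

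**Definition 2.1** *The gap function of $\mathrm Q$ is*
$$g_{\mathrm Q}(\delta):=\min\big\{\mathrm Q((-\infty,t^*+\delta))-\tau,\ \mathrm Q((t^*-\delta,\infty))-(1-\tau)\big\},\qquad\delta>0.$$

This function is nondecreasing with values in $(0,\tau_0]$, and it equals $\tau_0$ for Dirac measures.

For $\beta\in(0,\tau_0]$, consider a distribution on two points $u<u+\delta$ that gives mass $\tau+\beta$ or $\tau-\beta$ to $u$. Its quantile is $u$ or $u+\delta$, respectively. In both cases its gap function equals $\beta$ on $(0,\delta]$ and $\tau_0$ on $(\delta,\infty)$. We denote this function by $g_{\beta,\delta}$.

**Definition 2.2** *A benchmark is a pair $(\omega,c)$ of the following kind. The function $\omega:[0,\infty)\to[0,\infty]$ is nondecreasing with $\omega(0)=0$. The map $\mathrm Q\mapsto c(\mathrm Q)\in[0,\infty]$ is measurable, vanishes on Dirac measures, and satisfies $c(\mathrm Q)\le c(\mathrm Q')$ whenever $g_{\mathrm Q}\ge g_{\mathrm Q'}$. We write*
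$$A(F,\mathrm P):=\inf_{f\in F}\int\omega(|f-f^*|)\,d\mathrm P_X+\int c(\mathrm P(\cdot|x))\,d\mathrm P_X(x).$$

Thus $\omega$ prices approximation error and $c$ prices noise. Let $c(\beta,\delta)$ be the value of $c$ at the two-point distributions above. Given a nonincreasing complexity function $d:(0,1]\to[1,\infty)$, we define
$$\Psi(\delta):=1+\inf_{0<\beta\le\tau_0}\Big(c(\beta,\delta)+\min\Big\{\beta\,\omega(\delta),\ \frac{n\beta^2}{d(\delta)}\Big\}\Big),\qquad\delta\in(0,1].\tag{4}$$
The function $\Psi$ is nondecreasing. We also put $\Psi^\circ(e):=\Psi(e/17)$ for $e\in[1/n,2]$ and $\Psi^\circ(e):=0$ for $e<1/n$.

**Example 2.3** *Let $g:(0,\infty)\to(0,\tau_0]$ be nondecreasing. The assumption that $g_{\mathrm P(\cdot|x)}\ge g$ almost surely corresponds to $c(\mathrm Q):=0$ if $g_{\mathrm Q}\ge g$ and $c(\mathrm Q):=\infty$ otherwise. In this case*
$$\Psi(\delta)=1+\min\big\{g(\delta)\omega(\delta),\ ng(\delta)^2/d(\delta)\big\}.$$

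We now describe the method. Put
$$J:=\lceil\log_2n\rceil+4,\qquad\delta_k:=2^{-k},\qquad\Phi:=\{0\}\cup\{2^{-l}:1\le l\le2J\}.$$
Let $T$ be the odd continuous function that is $0$ on $[0,4]\cup[20,\infty)$, is $1$ on $[6,18]$, and is affine on $[4,6]$ and $[18,20]$. Each $f\in F$ and each sequence $\varphi_1\ge\dots\ge\varphi_J$ in $\Phi$ define a *bet*
$$w(x,t):=\frac14\sum_{k=1}^J\varphi_k\,T\Big(\frac{f(x)-t}{\delta_k}\Big).\tag{5}$$
Let $W$ be this indexed family of bets, so that $|W|=M\binom{3J}{J}\le M8^J$. Give each bet the initial capital $V_0(w):=1/|W|$, and write $\chi(y,t):=\tau-\mathbf 1_{\{y<t\}}$. For $i=1,\dots,n$ define
$$\begin{aligned}t_i(x)&:=\min\Big\{t\in[-1,1]:\sum_{w\in W}V_{i-1}(w)\,w(x,t)=0\Big\},\\ V_i(w)&:=V_{i-1}(w)\Big(1+w\big(x_i,t_i(x_i)\big)\,\chi\big(y_i,t_i(x_i)\big)\Big).\end{aligned}\tag{6}$$
The sum in (6) is continuous and piecewise affine in $t$. It is nonnegative at $-1$ and nonpositive at $1$, so $t_i(x)$ exists.

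The *betting aggregate* $f_D(x)$ is the smallest median of $t_1(x),\dots,t_n(x)$. It can be evaluated in time polynomial in $M$ and $n$, and it does not depend on the benchmark.

**Theorem 2.4** *Let $|F|=M$, $d\equiv\log_2M$, and $\varsigma>0$. For every $\mathrm P$, with probability at least $1-e^{-\varsigma}$, the betting aggregate satisfies*
$$\int\Psi^\circ(|f_D-f^*|)\,d\mathrm P_X\le C\Big(A(F,\mathrm P)+\frac{\log(Mn)+\varsigma}{\log M}\Big)\tag{7}$$
*for all benchmarks simultaneously. For each benchmark, the expectation of the left-hand side obeys (7) with $\varsigma=0$.*

The next theorem shows that $\Psi$ cannot be improved at any single scale, even by a method that knows the benchmark and the scale.

**Theorem 2.5** *Let $d\equiv\log_2M$, and fix a benchmark and $\delta\in(0,1]$. There is a set $F$ of at most $M$ candidates such that every estimator $\hat f_D$ admits a distribution $\mathrm P$ with $A(F,\mathrm P)\le1$ and*
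$$\mathbb E\,\mathrm P_X\big(|\hat f_D-f^*|\ge\delta/2\big)\ge\frac{\tau_0}{128\,\Psi(\delta)}.\tag{8}$$

These two theorems give a formula for the minimax risk. Let $\ell:[0,\infty)\to[0,\infty)$ be any nondecreasing error function, and put
$$\mathcal V:=\sup_{0<\delta\le1}\frac{\ell(\delta)}{\Psi(\delta)}.$$
Consider the worst case over all $F$ and $\mathrm P$ with $|F|\le M$ and $A(F,\mathrm P)\le1$. By (8), every method has
$$\sup\ \mathbb E\int\ell\big(2|\hat f_D-f^*|\big)\,d\mathrm P_X\ge\frac{\tau_0}{128}\,\mathcal V.$$
By (7) and $\ell\le\mathcal V\Psi$, the betting aggregate has
$$\sup\ \mathbb E\int_{\{|f_D-f^*|\ge1/n\}}\ell\big(|f_D-f^*|/17\big)\,d\mathrm P_X\le C\,\frac{\log(Mn)}{\log M}\,\mathcal V.$$
The ratio of logarithms is bounded when $M$ is at least a fixed power of $n$. In that case one method is minimax optimal for all $(\ell,\omega,c)$, up to constants inside and outside $\ell$ and up to errors smaller than $1/n$.

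The same formula governs infinite classes. Let $\mathrm{fat}_F(\delta)$ be the largest number of points $z_i$ for which there are levels $u_i$ such that every choice between $f(z_i)\le u_i$ and $f(z_i)\ge u_i+\delta$, one for each $i$, is realized by some $f\in F$. This is the fat-shattering dimension at margin $\delta/2$. As usual, we assume that covers of $F$ on finite sets can be chosen measurably.

**Theorem 2.6** *Let $F$ be a class of candidates with $\mathrm{fat}_F\le d$. There is an estimator $f_D$, depending only on $F$ and $\tau$, such that for all $\mathrm P$ and all benchmarks*
$$\mathbb E\int\Psi^\circ(|f_D-f^*|)\,d\mathrm P_X\le C\big(A(F,\mathrm P)+\log^3n\big).$$
*Conversely, let $F$ be convex and $d=\mathrm{fat}_F$. Assume that $F$ contains $0$ and a function that has a zero and equals $1$ on an infinite set. Then the conclusion of Theorem 2.5 holds with this $F$, for every benchmark and every $\delta\in(0,1]$.*

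We do not claim that the estimator of Theorem 2.6 is computationally efficient.

Let us specialize to the noise condition of [13]. Put $b(\mathrm Q):=\inf_{0<\delta\le1}g_{\mathrm Q}(\delta)/\delta$. Let $\mathcal P(p,B)$ consist of all $\mathrm P$ for which $x\mapsto1/b(\mathrm P(\cdot|x))$ has $L_p(\mathrm P_X)$-norm at most $B$. A quantile of type $\alpha$ with constant $c_{\mathrm Q}$ in the sense of [13] has $b(\mathrm Q)\ge c_{\mathrm Q}\min\{\alpha,1\}$. Hence every $\mathrm P$ with a quantile of $p$-average type lies in some $\mathcal P(p,B)$.

**Corollary 2.7** *Let $r\in(0,\infty)$ and $p,s\in(0,\infty]$. Let $\mathrm P\in\mathcal P(p,B)$ and $\inf_{f\in F}\|f-f^*\|_{L_s(\mathrm P_X)}\le\eta\le1$. Consider the inequality*
$$\Big(\mathbb E\|f_D-f^*\|^r_{L_r(\mathrm P_X)}\Big)^{1/r}\le C_{r,B}\Big(\eta^{\frac s{\max\{s+1,\ r(1+1/p)\}}}+\kappa^{\frac1{\max\{2+2\varrho,\ r(1+2/p)\}}}\Big),\tag{9}$$
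*where the first exponent is $1$ if $s=\infty$.*

*(i) If $|F|=M$, the betting aggregate satisfies (9) with $\varrho=0$ and $\kappa=\log_2(Mn)/n$.*

*(ii) Let $B\ge2^{1/p}/\tau_0$ and $\log_2M\le n$. In the worst case over such $F$ and $\mathrm P$, every method satisfies the reverse of (9) with $\varrho=0$, $\kappa=(\log_2M)/n$, and a positive constant depending only on $r$ and $\tau$.*

*(iii) Let $F$ be the clipped unit ball of an RKHS. Assume, as in [13], that the logarithms of the empirical $L_2$-covering numbers of the unit ball are uniformly bounded by $a\varepsilon^{-2\varrho}$, where $a\ge1$ and $\varrho\in(0,1)$. Then the estimator of Theorem 2.6 satisfies (9) with $\kappa=200\,a\log^3(n)/n$.*

For $r=p/(p+1)$, part (i) gives (3). For the same $r$ and $f^*\in F$, part (iii) gives the rate $n^{-1/(2+2\varrho)}$ up to logarithms for every $p>0$. The bounds of [15] reach this rate only for $p=\infty$.

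We next turn to ordinary validation. Under mild regularity conditions, the strictly consistent scoring functions for the $\tau$-quantile are the functions $L_\tau(U(y),U(t))$ with $U$ strictly increasing [6]. None of them improves on (2).

**Theorem 2.8** *Let $U$ be strictly increasing, $p\in(0,\infty)$, $\eta\in[0,1]$, and $n\ge n_0(\tau,p)$. There are $\mathrm P\in\mathcal P(p,2^{1/p}/\tau_0)$ and candidates $f_1,f_2$ such that $\|f_1-f^*\|_{L_\infty(\mathrm P_X)}\le\eta$ and*
$$\mathrm P_X\Big(|f_2-f^*|\ge c_\tau\max\big\{\eta^{1/2},\,n^{-\frac{p+1}{2p+4}}\big\}\Big)\ge\frac12,$$
*but $f_2$ has a strictly smaller empirical score than $f_1$ with probability at least $c_\tau$. Here $c_\tau>0$ depends only on $\tau$.*

This loss also occurs for familiar estimators.

**Example 2.9** *Let $\tau=1/2$ and let $\mathrm P_X$ be uniform on $[0,1]$. Let $y=x$ for $x<1/2$, and let $y$ be uniform on $[-1,1]$ otherwise. For dyadic $h\in[n^{-3/4},1/2]$, let $f_h$ be the cell-wise median of $n$ training observations on cells of width $h$.*

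*Always $\mathcal E(f_h)\ge h/16$, while $\mathcal E(f_h)=O_P(h+1/(nh))$. By [14, Theorem 7.2], pinball validation reaches excess risk $O_P(n^{-1/2})$, and therefore it selects $h=O_P(n^{-1/2})$. Given the covariates, the medians of the noisy cells are independent, and with high probability their densities are $O(\sqrt{nh})$. The $L_1$-error of the selected estimate is thus at least of order $n^{-1/4}$ in probability.*

*On the other hand, Hoeffding's inequality gives $\|f_h-f^*\|_\infty=O_P\big(h+\sqrt{\log n/(nh)}\big)$. By Corollary 2.7, the betting aggregate of the same candidates has $L_1$-error $O_P((\log n/n)^{1/3})$.*

Finally, the betting aggregate keeps the usual risk guarantee of validation. The learning rates for SVMs with validated hyper-parameters in [13, 15] therefore remain available. The assumption below is the inequality from which [13] derives its variance bound.

**Proposition 2.10** *Assume that $\|f-f^*\|^2_{L_2(\mathrm P_X)}\le v\,\mathcal E(f)^\vartheta$ for all $f:X\to[-1,1]$, where $v\ge1$ and $\vartheta\in[0,1]$. Then with probability at least $1-e^{-\varsigma}$ the betting aggregate satisfies*
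$$\mathcal E(f_D)\le C\min_{f\in F}\mathcal E(f)+C\Big(\frac{v(\log(Mn)+\varsigma)}n\Big)^{\frac1{2-\vartheta}}.$$

## 3 Proofs

We begin with the fact that no bet can expect to gain much against the forecasts (6).

**Lemma 3.1** *Let $W$ be a finite family of measurable functions $w:X\times[-1,1]\to[-\frac12,\frac12]$ that are continuous in $t$ and satisfy $w(x,-1)\ge0\ge w(x,1)$. Run (6) on independent, not necessarily identically distributed observations, with positive initial capitals that sum to $1$. Put*
$$\Gamma_i(w):=\mathbb E\Big(w(x_i,t_i(x_i))\,\chi(y_i,t_i(x_i))-2w(x_i,t_i(x_i))^2\ \Big|\ (x_j,y_j)_{j<i}\Big).$$
*Then $\mathbb E\exp\big(\sum_{i=1}^n\Gamma_i(w)\big)\le1/V_0(w)$ for all $w\in W$. In particular, $\mathbb E\sum_i\Gamma_i(w)\le\log(1/V_0(w))$.*

**Proof:** The definition of $t_i$ gives $\sum_wV_i(w)=\sum_wV_{i-1}(w)$. All capitals are positive, so $V_n(w)\le1$.

For $\xi\ge-1/2$ we have $(1+\xi)^{-1}\le1-\xi+2\xi^2$. Since $|\chi|\le1$, the conditional expectation of $V_{i-1}(w)/V_i(w)$ is at most $1-\Gamma_i(w)\le e^{-\Gamma_i(w)}$. Hence $\exp(\sum_{j\le i}\Gamma_j(w))/V_i(w)$ is a supermartingale with initial value $1/V_0(w)$. Together with $V_n(w)\le1$ this proves the first claim. The second follows from Jensen's inequality. ∎

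The next lemma is the central step. It reads off suitable stakes from (4), and shows that an inaccurate forecast lets an accurate candidate gain an amount of order $\Psi$.

**Lemma 3.2** *For every benchmark and every $d$ there are $\varphi_1,\dots,\varphi_J\in\Phi$, nonincreasing in $k$ if $d$ is constant, with the following property. Let $\mathrm Q$ have quantile $t^*$, let $t,z\in[-1,1]$, and let $|z_k-z|\le2\delta_k$ for $k=1,\dots,J$. Put*
$$S:=\int\chi(y,t)\,d\mathrm Q(y),\qquad w_k:=\varphi_kT\Big(\frac{z_k-t}{\delta_k}\Big),\qquad G_k:=\frac n{d(\delta_k)}\big(w_kS-2w_k^2\big).$$
*Then*
$$\Psi^\circ(|t-t^*|)\le64\sum_{k=1}^JG_k+257\big(\omega(|z-t^*|)+c(\mathrm Q)+1\big).\tag{10}$$

**Proof:** The function $g_{\tau_0,\delta}$ is the gap function of a Dirac measure, so $c(\tau_0,\delta)=0$. Taking $\beta=\tau_0$ in (4) gives
$$\Psi(\delta)-1\le\min\Big\{\omega(\delta),\frac n{4d(\delta)}\Big\}.\tag{11}$$
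Write $K_k:=n/d(\delta_k)$, $\ell_k:=\Psi(\delta_k)-1$, and $\omega_k:=\omega(\delta_k)$. Define
$$\psi_k:=\frac18\min\Big\{\sqrt{\ell_k/K_k},\ \omega_k/K_k\Big\}\le\frac1{16}.$$
Let $\varphi_k$ be the largest element of $\Phi$ not exceeding $\psi_k$. These numbers are nonincreasing in $k$ if $d$ is constant. Since $K_k2^{-2J}\le1$, we have $K_k\varphi_k\ge K_k\psi_k/2-1$.

Put $e:=|t-t^*|$, $e_0:=|z-t^*|$, and $A_0:=\omega(e_0)+c(\mathrm Q)+1$. We may assume $A_0<\infty$. Call $k$ *active* if $\theta_k:=|T((z_k-t)/\delta_k)|$ is positive. An active $k$ satisfies $2\delta_k<|z-t|<22\delta_k$, so at most four indices are active. For the others, $G_k=0$.

If $k$ is active and $e_0\ge\delta_k$, then
$$G_k\ge-K_k(\psi_k+2\psi_k^2)\ge-\omega_k\ge-A_0.\tag{12}$$

If $k$ is active and $e_0<\delta_k$, we claim that
$$G_k\ge\theta_k\ell_k/64-A_0.\tag{13}$$
To see this, let $\sigma$ be the sign of $z_k-t$ and let $\beta:=g_{\mathrm Q}(\delta_k)$. Then $\sigma(t^*-t)>4\delta_k-2\delta_k-\delta_k=\delta_k$. Since $S=\tau-\mathrm Q((-\infty,t))$, Definition 2.1 yields $\sigma S\ge\beta$. Consequently,
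$$G_k\ge\theta_kK_k(\varphi_k\beta-2\varphi_k^2).$$
Moreover, $g_{\mathrm Q}\le g_{\beta,\delta_k}$ implies $c(\beta,\delta_k)\le c(\mathrm Q)$. Thus (4) gives
$$\ell_k\le c(\mathrm Q)+\min\{\beta\omega_k,\ K_k\beta^2\}.\tag{14}$$

Suppose first that $K_k\beta^2<\ell_k/4$. Then (14) gives $\ell_k\le\frac43c(\mathrm Q)$, and hence
$$G_k\ge-2K_k\psi_k^2\ge-\ell_k/32\ge\ell_k/64-c(\mathrm Q).$$
Suppose next that $K_k\beta^2\ge\ell_k/4$. Then $\beta\ge4\psi_k\ge4\varphi_k$, and hence
$$G_k\ge\theta_kK_k\varphi_k\beta/2\ge\theta_kK_k\psi_k\beta/4-1.$$
By (14),
$$8K_k\psi_k\beta=\min\big\{\beta\sqrt{K_k\ell_k},\ \beta\omega_k\big\}\ge\min\{\ell_k/2,\ \ell_k-c(\mathrm Q)\}\ge\ell_k/2-c(\mathrm Q).$$
This proves (13) in both cases.

By (12) and (13), we always have $\sum_kG_k\ge-4A_0$, so the right-hand side of (10) is at least $A_0$. This settles the case $e<1/n$. By (11) it also settles the case $e\le17e_0$.

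In the remaining case, $|z-t|\ge e-e_0>16e/17$. Thus $|z-t|>16e_0$ and $8\delta_J\le|z-t|\le2$. Choose $k$ with $8\delta_k\le|z-t|\le16\delta_k$. Then $\theta_k=1$, $e_0<\delta_k$, and $e\le17\delta_k$. It follows that $\sum_jG_j\ge\ell_k/64-4A_0$ and $\Psi^\circ(e)\le\ell_k+1$, which gives (10). ∎

We also use an elementary property of medians. At least half of the numbers $t_i(x)$ lie on the same side of $f^*(x)$ as their median $f_D(x)$, and at least as far from $f^*(x)$. Therefore
$$H(f_D(x))\le\frac2n\sum_{i=1}^nH(t_i(x))\tag{15}$$
for every $H\ge0$ that is nonincreasing to the left of $f^*(x)$ and nondecreasing to its right.

**Proof of Theorem 2.4:** At most four terms in (5) are nonzero, so the bets satisfy the assumptions of Lemma 3.1. By Markov's inequality and a union bound, with probability at least $1-e^{-\varsigma}$ we have
$$\sum_{i=1}^n\Gamma_i(w)\le2\log|W|+\varsigma\qquad\text{for all }w\in W.\tag{16}$$

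Fix a benchmark and $f\in F$. Let $w$ be the bet (5) with the stakes of Lemma 3.2. We apply that lemma with $\mathrm Q=\mathrm P(\cdot|x)$, $t=t_i(x)$, and $z=z_k=f(x)$. Then $w(x,t)=\frac14\sum_kw_k$, and the Cauchy–Schwarz inequality gives $w(x,t)^2\le\frac14\sum_kw_k^2$. Hence
$$\sum_kG_k\le\frac{4n}{\log_2M}\big(w(x,t)S-2w(x,t)^2\big).$$
We integrate (10) over $x$, sum over $i$, and use (15). If $f$ attains the minimum in $A(F,\mathrm P)$, we obtain
$$\int\Psi^\circ(|f_D-f^*|)\,d\mathrm P_X\le\frac{512}{\log_2M}\sum_{i=1}^n\Gamma_i(w)+514\big(A(F,\mathrm P)+1\big).$$
Since $\log|W|\le C\log(Mn)$, inequality (7) follows from (16). The bound in expectation follows from the last claim of Lemma 3.1. ∎

For the lower bounds, fix an estimator $\hat f_D$ and numbers $\delta,m\in(0,1]$ and $\beta\in(0,\tau_0]$. We call $\mathrm P$ *hard* if it has the following three properties:

- All its conditional distributions have gap function at least $g_{\beta,\delta}$.
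- They are Dirac measures outside a set of $\mathrm P_X$-measure $m$.
- $\mathbb E\,\mathrm P_X(|\hat f_D-f^*|\ge\delta/2)\ge m/4$.

The two parts of the next lemma correspond to the two terms of the minimum in (4).

**Lemma 3.3** *(a) Let $z_0,z_1,\dots$ be distinct points. Assume that $F$ contains $0$ and a function that vanishes at $z_0$ and equals $\delta$ at $z_1,z_2,\dots$. Then there are a hard $\mathrm P$, an $f\in F$, and a set $E$ with $\mathrm P_X(E)\le2m\beta/\tau_0$ such that $|f-f^*|=\delta\mathbf 1_E$ almost surely.*

*(b) Let $z_0,\dots,z_N$ be distinct points and $u_0,\dots,u_N\in\mathbb R$. Assume that for every $\sigma\in\{0,1\}^N$ some $f_\sigma\in F$ satisfies $f_\sigma(z_0)=u_0$ and $f_\sigma(z_i)=u_i+\sigma_i\delta$ for $i\ge1$. If $16nm\beta^2\le\tau_0N$, then there is a hard $\mathrm P$ with $f^*\in F$.*

**Proof:** In both parts, $\mathrm P_X$ gives mass $1-m$ to $z_0$ and mass $m/N$ to each of $z_1,\dots,z_N$.

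(a) We take $N$ large and draw $\mathrm P$ at random. Choose a uniform sign $\sigma\in\{-1,1\}$. Independently, declare each $z_i$, $i\ge1$, *exceptional* with probability $\beta/(\beta+\tau_0)$. Put $y=0$ at $z_0$. At $z_i$ let $y\in\{0,\delta\}$, with
$$\mathrm P(y=0\,|\,z_i):=\begin{cases}\tau-\sigma\tau_0&\text{if $z_i$ is exceptional,}\\ \tau+\sigma\beta&\text{otherwise.}\end{cases}$$
Let $E$ be the set of exceptional points. Then $|f-f^*|=\delta\mathbf 1_E$ for one of the two given functions $f$. As $N\to\infty$, the probability that $\mathrm P_X(E)\le2m\beta/\tau_0$ tends to $1$.

For either value of $\sigma$, averaging over the status of $z_i$ gives $y=0$ with probability exactly $\tau$. Let $x$ be an independent test point. With probability tending to $1$, no $z_i$ with $i\ge1$ occurs twice among $x_1,\dots,x_n,x$. Given such covariates with $x\ne z_0$, the labels are independent of $\sigma$ and of the status of $x$. Hence $f^*(x)$ is uniform on $\{0,\delta\}$ and independent of $D$.

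The average of $\mathbb E\,\mathrm P_X(|\hat f_D-f^*|\ge\delta/2)$ over $\mathrm P$ is therefore at least $m/2-o(1)$. For large $N$, some realization of $\mathrm P$ has all the required properties.

(b) Let $\mathrm P_\sigma$ have $y=u_0$ at $z_0$. At $z_i$, let it have the distribution on $\{u_i,u_i+\delta\}$ with gap function $g_{\beta,\delta}$ and quantile $f_\sigma(z_i)$.

Suppose that $\sigma$ and $\sigma'$ differ in one coordinate. Using $(\sqrt a-\sqrt{a'})^2\le(a-a')^2/(a+a')$, we see that the squared Hellinger distance between $\mathrm P_\sigma$ and $\mathrm P_{\sigma'}$ is at most
$$\frac mN\Big(\frac{2\beta^2}\tau+\frac{2\beta^2}{1-\tau}\Big)\le\frac{4m\beta^2}{N\tau_0}\le\frac1{4n}.$$
Their $n$-fold products thus have total variation distance at most $1/2$. For uniform $\sigma$ and each $i\ge1$, the event $|\hat f_D(z_i)-f_\sigma(z_i)|\ge\delta/2$ consequently has probability at least $1/4$. Summing over $i$ shows that some $\mathrm P_\sigma$ is hard. ∎

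**Proof of Theorem 2.5:** By (4), there is a $\beta$ with
$$c(\beta,\delta)+\min\{\beta\omega(\delta),\ n\beta^2/d(\delta)\}\le\Psi(\delta).$$
Put $m:=\tau_0/(32\Psi(\delta))$. Every hard $\mathrm P$ satisfies (8), and its noise term in $A(F,\mathrm P)$ is at most $m\,c(\beta,\delta)$.

If the minimum equals $\beta\omega(\delta)$, we take the two candidates of Lemma 3.3(a). Then
$$A(F,\mathrm P)\le2m\beta\omega(\delta)/\tau_0+m\,c(\beta,\delta)\le2m\Psi(\delta)/\tau_0\le1.$$
Otherwise we take the $2^N$ candidates of Lemma 3.3(b), with all $u_i=0$ and $N:=\lfloor\log_2M\rfloor\ge d(\delta)/2$. That part applies because $16nm\beta^2\le16m\,d(\delta)\Psi(\delta)\le\tau_0N$. It gives $A(F,\mathrm P)\le m\,c(\beta,\delta)\le1$. ∎

**Proof of Theorem 2.6:** We use the following result of [1], see also [2, Theorem 12.8]. For $\delta\le1/2$, the restriction of $F$ to at most $N$ points, $N\ge2$, has a supremum-norm cover of radius $2\delta$ whose log-cardinality is at most $C\max\{1,\mathrm{fat}_F(\delta)\}\log^2(N/\delta)$.

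To define $f_D(x)$, let $Z:=\{x_1,\dots,x_n,x\}$. For $k=1,\dots,J$ choose such a cover $F_k$ of radius $2\delta_k$ on $Z$. We take it to consist of $[-1,1]$-valued functions and to depend only on the set $Z$. Run (6) with the bets
$$\varphi\,T\big((h(\cdot)-t)/\delta_k\big),\qquad k\le J,\quad h\in F_k,\quad\varphi\in\Phi,$$
and the initial capitals $1/(J|\Phi||F_k|)$. Let $f_D(x)$ be the smallest median of $t_1(x),\dots,t_n(x)$.

Now let $x\sim\mathrm P_X$ be independent of $D$. Fix a benchmark and $f\in F$, and condition on $x_1,\dots,x_n,x$. Choose $h_k\in F_k$ within $2\delta_k$ of $f$ on $Z$. Let $w^k$ be the bet given by $k$, $h_k$, and the stake $\varphi_k$ of Lemma 3.2. The labels are conditionally independent, so Lemma 3.1 bounds the conditional expectation of $\sum_i\Gamma_i(w^k)$ by
$$\log(J|\Phi||F_k|)\le C\,d(\delta_k)\log^2n.$$
We apply (10) at each $x_i$, with $t=t_i(x_i)$, $z=f(x_i)$, and $z_k=h_k(x_i)$. Taking expectations and then the infimum over $f$ yields
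$$\frac1n\sum_{i=1}^n\mathbb E\,\Psi^\circ\big(|t_i(x_i)-f^*(x_i)|\big)\le CJ\log^2n+257\big(A(F,\mathrm P)+1\big).$$
The function $t_i$ depends only on $Z$ and $(x_j,y_j)_{j<i}$. It is therefore unchanged when $x_i$ and $x$ are exchanged, and we may replace $x_i$ by $x$ on the left. Now (15) gives the upper bound.

For the converse we repeat the proof of Theorem 2.5. It suffices to check the hypotheses of Lemma 3.3, with some $N\ge d(\delta)/2$ in part (b). Let $h\in F$ be the function from the statement. By convexity $\delta h\in F$. The functions $0$ and $\delta h$ serve for part (a), and also for part (b) with $N=1$.

It remains to treat $d(\delta)\ge2$. Take $d(\delta)$ shattered points with levels $u_i$. The convex hull of the value vectors of the $2^{d(\delta)}$ shattering functions contains $\prod_i[u_i,u_i+\delta]$. Indeed, if a point of this cube lay outside the hull, some linear functional would be larger at that point than at all value vectors. The function whose pattern matches the signs of the coefficients of this functional rules that out. Fixing one coordinate of the cube gives part (b) with $N=d(\delta)-1$. ∎

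**Proof of Corollary 2.7:** In (i), put $\Lambda:=\log(Mn)/\log M$.

In (iii), put $\Lambda:=\log^3n$ and $d(\delta):=200a\delta^{-2\varrho}$. This choice of $d$ is admissible. If $N$ points are shattered at scale $\delta$, the Varshamov–Gilbert bound gives at least $e^{N/8}$ functions with mutual empirical $L_2$-distances at least $\delta/2$. Hence $N/8\le a(\delta/5)^{-2\varrho}$.

In both cases, $n/d(\delta)=\Lambda\delta^{2\varrho}/\kappa$. The constants below do not depend on $p$, $s$, or $\eta$. By passing to limits we may therefore assume $p,s<\infty$ and $\eta>0$. Let $\varepsilon$ be the sum in parentheses on the right of (9). We may assume $\varepsilon\le1$. Note that $B\ge1/\tau_0$, because $b\le\tau_0$. Consider the benchmark
$$\omega(e):=\Lambda(e/\eta)^s,\qquad c(\mathrm Q):=\Lambda\big((Bb(\mathrm Q))^{-p}-(B\tau_0)^{-p}\big).$$
It satisfies $A(F,\mathrm P)\le2\Lambda$.

Let $\delta\in[\varepsilon,1]$ and $u:=\varepsilon/\delta$. If $B\beta\le\delta u^{r/p}$, then $c(\beta,\delta)\ge\Lambda(u^{-r}-1)$. Otherwise,
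$$\beta\omega(\delta)\ge\frac{\Lambda u^{-r}}B\cdot\frac{u^{r(1+1/p)}\delta^{s+1}}{\eta^s},\qquad\frac{n\beta^2}{d(\delta)}\ge\frac{\Lambda u^{-r}}{B^2}\cdot\frac{u^{r(1+2/p)}\delta^{2+2\varrho}}\kappa.$$
Since $u,\delta\le1$ and $u\delta=\varepsilon$, we have $u^j\delta^k\ge\varepsilon^{\max\{j,k\}}$ for all $j,k\ge0$. By the definition of $\varepsilon$, the last factor in each of the two bounds is at least $1$. Consequently,
$$\Psi(\delta)\ge\Lambda\big(B^{-2}(\delta/\varepsilon)^r-1\big),$$
and this is trivially true for $\delta<\varepsilon$ as well. Theorems 2.4 and 2.6, together with $1/n\le\varepsilon$, now give (9).

For (ii), we apply Lemma 3.3 with $\beta:=\tau_0\delta m^{1/p}$. A hard distribution has $b\ge\tau_0m^{1/p}$ on a set of measure $m$ and $b=\tau_0$ elsewhere. It therefore lies in $\mathcal P(p,2^{1/p}/\tau_0)$. It also satisfies
$$\mathbb E\|\hat f_D-f^*\|_{L_r(\mathrm P_X)}^r\ge m(\delta/2)^r/4.$$
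Part (a) of the lemma respects the bound $\eta$ if $2m^{1+1/p}\delta^{s+1}\le\eta^s$, or, for $s=\infty$, if $\delta\le\eta$. Part (b) applies if $m^{1+2/p}\delta^2\le\kappa/16$. In each condition we set either $m=1$ or $\delta=1$ and take the other parameter as large as possible. This gives both terms of (9). ∎

**Proof of Theorem 2.8:** Normalize $U$ so that $U(1)-U(-1)=2$. Let $\delta\in(0,1]$. By packing $[-1,1]$ with intervals of length $\delta$, we find one on which $U$ increases by at most $2\delta$. By covering $[-1,1]$ with such intervals, we find one on which $U$ increases by at least $2\delta/3$.

Put $\zeta:=\max\{\eta,n^{-(p+1)/(p+2)}\}\ge1/n$ and $\delta:=c_1\sqrt\zeta$, where $c_1\in(0,1]$ is chosen below. The marginal $\mathrm P_X$ lives on two points $z_1,z_2$ and gives mass at least $1/2$ to $z_1$. Write the mean empirical score of $f_2$ minus that of $f_1$ as $Z_1+Z_2$, where $Z_j$ collects the observations at $z_j$.

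At $z_1$, choose $u$ with $U(u+\delta)-U(u)\le2\delta$. Let $y\in\{u,u+\delta\}$ with $\mathrm P(y=u|z_1)=\tau+\tau_0\delta$. Put $f_1(z_1):=u=f^*(z_1)$ and $f_2(z_1):=u+\delta$. The score difference of an observation at $z_1$ is $(U(u+\delta)-U(u))(\mathbf 1_{\{y=u\}}-\tau)$. Hence
$$\mathbb E|Z_1|\le\delta^2+2\delta/\sqrt n\le3c_1\zeta.$$

At $z_2$ we distinguish two cases. If $\zeta=\eta$, give $z_2$ mass $1/2$ and choose $u'$ with $U(u'+\eta)-U(u')\ge2\eta/3$. Put $y=f_2(z_2)=u'$ and $f_1(z_2)=u'+\eta$. With probability at least $1/2$, at least half of the observations fall on $z_2$, and then $Z_2\le-\tau_0\zeta/3$.

If $\zeta>\eta$, give $z_2$ mass $m:=n^{-p/(p+2)}$, which is at most $1/2$ for large $n$. Let $y\in\{-1,1\}$ with $\mathrm P(y=-1|z_2)=\tau+\tau_0m^{1/p}$. Put $f_1(z_2):=-1=f^*(z_2)$ and $f_2(z_2):=1$. Since $\zeta=\sqrt{m/n}$,
$$\frac{Z_2}{2\zeta}=\frac1{\sqrt{nm}}\sum_{i=1}^n\mathbf 1_{\{x_i=z_2\}}\big(\mathbf 1_{\{y_i=-1\}}-\tau\big).$$
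We have $nm\to\infty$ and $\sqrt{nm}\,m^{1/p}=1$. By Lindeberg's theorem, this variable converges in distribution to the normal law with mean $\tau_0$ and variance $\tau(1-\tau)$.

In both cases $\mathrm P\in\mathcal P(p,2^{1/p}/\tau_0)$. Moreover, there is a $c_0=c_0(\tau)\in(0,1)$ such that, for large $n$, we have $Z_2\le-c_0\zeta$ with probability at least $c_0$. Take $c_1:=c_0^2/6$. By Markov's inequality, $Z_1\ge c_0\zeta$ has probability at most $c_0/2$. Thus $Z_1+Z_2<0$ with probability at least $c_0/2$. ∎

**Proof of Proposition 2.10:** We work on the event (16). Put $\kappa:=(2\log|W|+\varsigma)/n\ge4/n$ and $\zeta:=(v\kappa)^{1/(2-\vartheta)}$. Excess risks are at most $2$, so we may assume $\zeta\le1$. Then $\kappa\le\zeta$.

Let $\gamma$ be the power of two in $(\kappa/(64\zeta),\kappa/(32\zeta)]$. The stakes $\varphi_k:=\gamma\delta_k$ belong to $\Phi$. For $f\in F$, the corresponding bet has the form $w(x,t)=\gamma\theta\cdot(f(x)-t)$. Here $\theta=\theta(x,t)\in[0,1/8]$, and $\theta\ge1/64$ whenever $|f(x)-t|\ge1/n$.

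Fix $x$, and let $\mathcal C(t)$ be the conditional excess pinball risk of the value $t$. This function is nonnegative, convex, and $1$-Lipschitz. With $S$ as in Lemma 3.2, $-S$ is a subgradient of $\mathcal C$ at $t$. Hence $(f(x)-t)S\ge\mathcal C(t)-\mathcal C(f(x))$. Treating the cases $|f(x)-t|\ge1/n$ and $|f(x)-t|<1/n$ separately, we obtain
$$\mathcal C(t)\le\frac{64}\gamma\,w(x,t)S+9\,\mathcal C(f(x))+\frac1n.$$
Furthermore, $128\,w(x,t)^2/\gamma\le4\gamma\big(|t-f^*(x)|^2+|f(x)-f^*(x)|^2\big)$. Setting $t=t_i(x)$ and integrating gives
$$\mathcal E(t_i)\le\frac{64}\gamma\Gamma_i(w)+4\gamma v\big(\mathcal E(t_i)^\vartheta+\mathcal E(f)^\vartheta\big)+9\,\mathcal E(f)+\frac1n.$$
Since $\gamma v\le\zeta^{1-\vartheta}/32$, we have $4\gamma v\xi^\vartheta\le(\xi+\zeta)/8$ for all $\xi\ge0$. We average over $i$ and use (16) together with $\kappa/\gamma\le64\zeta$. This yields $\frac1n\sum_i\mathcal E(t_i)\le C(\mathcal E(f)+\zeta)$, and (15) completes the proof. ∎
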